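# A Short Proof of Convergence for the Hit and Run Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be any probability density on $R^k$. The hit and run process draws a random line through its current position and resamples the position from $f$ along that line. Diaconis and Freedman (1998) proved that, from Lebesgue-almost every starting point, the law of the process converges to $f$ in total variation. We give a short, self-contained proof. Subtract a constant $\epsilon$ from the transition density, as in Doeblin's argument, but allow the difference to be negative; then integrate and let $\epsilon\to0$. Beyond polar coordinates, the proof needs only Fubini's theorem, Fatou's lemma and dominated convergence.

## 1. Introduction

This paper gives a new proof of a known theorem. The setting is as follows.

(1) $f$ is a Borel function from $R^k$ to $[0,\infty)$ whose integral is 1, and $\phi(dx)=f(x)\,dx$.

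Write $\lambda$ for the uniform probability on the unit sphere $S_k\subset R^k$. For $x\in R^k$ and $v\in S_k$, put

$$M(x,v)=\int_{-\infty}^{\infty}f(x+tv)\,dt .$$

This depends only on the line $\{x+tv\}$, and we call it the mass of the line. A line is "good" if its mass is positive and finite, and "bad" otherwise. From $x$, one step of the hit and run process goes like this:

(i) Draw $v$ from $\lambda$.

(ii) If the line $\{x+tv\}$ is good, draw $t$ from the density $f(x+tv)/M(x,v)$ and go to $x+tv$.

(iii) If the line is bad, remain at $x$.

Let $Q_x^n$ be the law of the position after $n$ steps, with $Q_x=Q_x^1$ and $Q_x^0=\delta_x$, the point mass at $x$. Let $p_x$ be the chance of drawing a bad line at $x$. The distance between probabilities is $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$, and $\phi^2$ stands for $\phi\times\phi$. The three theorems below are due to Diaconis and Freedman (1998), and are numbered as in their paper. The second is the main one.

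**Theorem 1.** Under (1), $\phi$ is stationary: $\int Q_x(A)\,\phi(dx)=\phi(A)$ for all Borel $A$.

**Theorem 2.** Under (1), $\|Q_x^n-\phi\|\to0$ for Lebesgue-almost all $x\in R^k$. More precisely, $p_x<1$ for Lebesgue-almost all $x$, and convergence holds at every $x$ with $p_x<1$.

**Theorem 3.** In addition to (1), suppose $f\le c<\infty$ and $f=0$ outside a compact set $C$. There is a $\delta\in(0,1)$, depending only on $k$, $c$ and the diameter of $C$, such that $\sup_{x\in C}\|Q_x^n-\phi\|<(1-\delta)^n$ for all $n\ge1$.

Section 2 computes the transition density and proves Theorem 1. Section 3 gives one inequality with a free parameter $\epsilon$; a fixed choice of $\epsilon$ proves Theorem 3. In section 4 we let $\epsilon\to0$ and get Theorem 2. Two by-products are recorded in section 5, and section 6 compares the argument with earlier ones.

## 2. Proof of Theorem 1

The two lemmas here follow the geometric part of Diaconis and Freedman (1998), in condensed form. Let $s_k$ be the area of $S_k$, with $s_1=2$. For Borel $h\ge0$, polar coordinates centered at $x$ give

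$$\int_{S_k}\int_{-\infty}^\infty h(x+tv)\,dt\,\lambda(dv)=\int_{R^k}\frac{2h(y)}{s_k\|y-x\|^{k-1}}\,dy; \tag{2}$$

the 2 appears because $t$ takes both signs. For $x\neq y$, let $M_{xy}$ be the mass of the line $L_{xy}$ joining $x$ to $y$. Define

$$q(x,y)=\frac{2}{s_k\|y-x\|^{k-1}M_{xy}}\quad\text{if $x\ne y$ and $L_{xy}$ is good,} \tag{3}$$

and $q(x,y)=0$ otherwise. Then $q$ is finite and symmetric. By Fubini's theorem, $M$, $p$ and $q$ are Borel.

**Lemma 1.** For every $x$, $\;Q_x(dy)=p_x\,\delta_x(dy)+q(x,y)\,\phi(dy)$.

Proof. In (2), take $h(y)=1_A(y)f(y)/M_{xy}$ if $y\neq x$ and $L_{xy}$ is good, and $h(y)=0$ otherwise. The left side is the chance of drawing a good line and then a point of $A$. The right side is $\int_Aq(x,y)\,\phi(dy)$. QED

Since $Q_y$ has mass 1 and $q$ is symmetric,

$$\int q(x,y)\,\phi(dx)=\int q(y,x)\,\phi(dx)=1-p_y\quad\text{for every }y. \tag{4}$$

Theorem 1 follows: by Lemma 1 and (4),

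$$\int Q_x(A)\,\phi(dx)=\int_Ap_x\,\phi(dx)+\int_A(1-p_y)\,\phi(dy)=\phi(A).$$

**Lemma 2.**

(a) If $M(x,v)<\infty$ for $\lambda$-almost all $v$, then $q(x,y)>0$ for $\phi$-almost all $y$; in particular, $p_x<1$.

(b) Lebesgue-almost all $x$ satisfy the condition in (a). Hence $q>0$ almost everywhere for $\phi^2$.

Proof. (a) In (2), take $h(y)=f(y)$ if $y\neq x$ and $L_{xy}$ is bad, and $h(y)=0$ otherwise. The left side is the integral of $M(x,v)$ over the bad directions $v$. By assumption, almost every bad direction has $M(x,v)=0$. So $h=0$ almost everywhere, which says that $L_{xy}$ is good for $\phi$-almost all $y$. Then $p_x<1$ by (4).

(b) Fix $v$. The integral of $M(\cdot,v)$ over the hyperplane $v^\perp$ is $\int f=1$, and $M(\cdot,v)$ is constant in the direction $v$. So $M(x,v)<\infty$ for Lebesgue-almost all $x$. Fubini's theorem reverses the order of $x$ and $v$. The last assertion holds because $\phi$ is absolutely continuous. QED

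## 3. Proof of Theorem 3

Put $d_n(x)=\|Q_x^n-\phi\|$, so $0\le d_n\le1$. This function is Borel, because the supremum defining it can be confined to a countable field that generates the Borel sets.

**Lemma 3.** For all $x$, all $n\ge0$ and all $\epsilon\ge0$,

$$d_{n+1}(x)\le p_x\,d_n(x)+\int|q(x,y)-\epsilon|\,d_n(y)\,\phi(dy). \tag{5}$$

Proof. Fix a Borel set $A$ and let $g(y)=Q_y^n(A)-\phi(A)$. Then $|g|\le d_n$, and $\int g\,d\phi=0$ by stationarity. Therefore

$$Q_x^{n+1}(A)-\phi(A)=\int g\,dQ_x=p_x\,g(x)+\int\big(q(x,y)-\epsilon\big)\,g(y)\,\phi(dy).$$

Take absolute values, and then the supremum over $A$. QED

For Theorem 3, let $\Delta$ be the diameter of $C$ and put $\epsilon=2/(s_kc\Delta^k)$. Every line has mass at most $c\Delta$. If $x\in C$, then (3) and Lemma 2(a) show that $q(x,y)\ge\epsilon$ for $\phi$-almost all $y$. In particular, $\epsilon\le1$. The absolute value in (5) can now be removed, and $\phi(C)=1$, so

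$$\sup_Cd_{n+1}\le(1-\epsilon)\sup_Cd_n .$$

Thus $\sup_Cd_n\le(1-\epsilon)^n$, and $\delta=\epsilon/2$ will do. QED

## 4. Proof of Theorem 2

Let $D=\limsup_nd_n$. For fixed $x$, the integrands in (5) are dominated by the $\phi$-integrable function $q(x,\cdot)+\epsilon$. By Fatou's lemma, for every $x$,

$$(1-p_x)\,D(x)\le\int|q(x,y)-\epsilon|\,D(y)\,\phi(dy). \tag{6}$$

Integrate against $\phi(dx)$. By (4), the left side becomes $\iint q(x,y)D(y)\,\phi(dx)\,\phi(dy)$, which is finite. So, for $\epsilon>0$,

$$0\le\iint\frac{|q(x,y)-\epsilon|-q(x,y)}{\epsilon}\;D(y)\,\phi(dx)\,\phi(dy). \tag{7}$$

The fraction lies between $-1$ and $1$, and it equals $-1$ as soon as $\epsilon\le q(x,y)$. By Lemma 2, $q>0$ almost everywhere for $\phi^2$. Let $\epsilon\to0$ in (7): dominated convergence gives

$$0\le-\int D\,d\phi .$$

Hence $D=0$ almost everywhere for $\phi$, and the right side of (6) vanishes for every $x$. Thus $D(x)=0$ whenever $p_x<1$. By Lemma 2, this covers Lebesgue-almost all $x$. QED

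**Remarks.**

(i) The condition $p_x<1$ is necessary. If $p_x=1$, then $Q_x^n=\delta_x$ and $d_n(x)=1$ for all $n$. Diaconis and Freedman note that this happens at the origin when $k\geq2$ and $f(x)$ is proportional to $e^{-\|x\|}/\|x\|^{k-1}$ for $x\neq0$.

(ii) Here is why a lower bound on $q$ is unnecessary. Subtracting $\epsilon$ from $q$ gains $\epsilon$ where $q\ge\epsilon$, and loses at most $\epsilon$ elsewhere. Once the starting point is averaged over $\phi$, the gain is of order $\epsilon$, while the loss is at most $\epsilon\,\phi^2\{q<\epsilon\}=o(\epsilon)$.

## 5. Rates, and Other Kernels

Nothing in this section is needed for Theorems 1–3. First, keeping $n$ finite gives a bound on the average distance to stationarity.

**Proposition 1.** Under (1), for $0<\epsilon\le1$ and $n\ge0$,

$$\int\|Q_x^n-\phi\|\,\phi(dx)\le(1-\epsilon)^n+2\,\phi^2\{q<\epsilon\}.$$

Proof. Call the left side $a_n$. Integrate (5), using (4) and the inequality $|q-\epsilon|\le q-\epsilon+2\epsilon1_{\{q<\epsilon\}}$, to get

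$$a_{n+1}\le(1-\epsilon)a_n+2\epsilon\,\phi^2\{q<\epsilon\}.$$

Since $a_0\le1$, induction finishes the proof. QED

Second, the method depends neither on symmetry nor on the geometry of $R^k$.

**Proposition 2.** Let $Q$ be a Markov kernel on any measurable space, with a stationary probability $\phi$. For $m\ge1$, let $q_m$ be a finite, non-negative, jointly measurable function such that $Q_x^m(dy)\ge q_m(x,y)\,\phi(dy)$ for all $x$. Suppose $\inf_m\phi^2\{q_m=0\}=0$. Let $\sigma_m(x)$ be the mass of the part of $Q_x^m$ that is singular with respect to $\phi$. Then, for every $x$,

$$\limsup_n\|Q_x^n-\phi\|\le\inf_m\sigma_m(x).$$

Proof. Fix $x_0$. Choose a countable family $\mathcal A$ of measurable sets such that

$$d_n(x)=\sup_{A\in\mathcal A}|Q_x^n(A)-\phi(A)|$$

equals $\|Q_x^n-\phi\|$ at $x=x_0$, for all $n$. Then $d_n$ and $D=\limsup_nd_n$ are measurable. Repeat the proofs of (5) and (6) with $m$ steps in place of one, and with the non-negative measure $Q_x^m(dy)-q_m(x,y)\phi(dy)$ in place of $p_x\delta_x$. The result is

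$$D(x)\le\int D\,dQ_x^m+\int\big(|q_m(x,y)-\epsilon|-q_m(x,y)\big)D(y)\,\phi(dy). \tag{8}$$

Integrate against $\phi(dx)$. The first two terms cancel by stationarity. Divide by $\epsilon$ and let $\epsilon\to0$. The fraction in (7), formed with $q_m$, tends to $-1$ where $q_m>0$ and equals $1$ where $q_m=0$. So $\int D\,d\phi\le2\phi^2\{q_m=0\}$ for every $m$, and $D=0$ almost everywhere. Finally, (8) with $\epsilon=0$ gives $D(x_0)\le Q_{x_0}^m\{D>0\}\le\sigma_m(x_0)$. QED

## 6. Literature Review

Smith (1984) treats hit and run for uniform distributions. Bélisle, Romeijn and Smith (1993) prove convergence for densities on bounded regions, under regularity conditions. Diaconis and Freedman (1998) handle arbitrary densities, identify the starting points from which convergence holds, and show by example that it can be arbitrarily slow. Their proof of Theorem 2 constructs a small set for $Q^2$, establishes recurrence for a pair of independent chains, and then couples the chains.

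Given the facts in section 2, Theorem 2 can also be deduced from general theorems on Markov chains; see Tierney (1994) or Roberts and Rosenthal (2004). Several authors have shortened parts of that theory. Asmussen and Glynn (2011) derive Harris recurrence from the ergodic theorem, for irreducible chains with a transition density and a stationary distribution. Kulik and Scheutzow (2015) use a measurable maximal coupling, together with a recurrence lemma that rests on martingale convergence and the ergodic theorem. Gerlach and Nittka (2012) give an operator-theoretic proof of Doob's theorem. For hit and run there is also a Hilbert space route, since the operator is positive semidefinite (Rudolf and Ullrich, 2013). One applies the spectral theorem, identifies the fixed functions, and then passes from square-integrable initial densities to point masses.

The closest work, and the most elementary earlier proof that we know, is Forré (2026). It too does without small sets, recurrence and coupling, and it covers kernels consisting of a positive density plus an atom at the starting point. The proof shows that the distance between two laws is monotone in time, that laws dominated by a multiple of $\phi$ stay so dominated, and that such laws acquire a uniform overlap. It turns the overlap into a contraction by renormalizing the positive and negative parts of the difference and arguing by contradiction. General initial laws are then reached by controlling the singular part and truncating the density. In the present proof, all these steps are replaced by Lemma 3 and the limit in (7). Proposition 2 recovers the convergence from each starting point in Forré's Theorem A, on taking for $q_m$ the density of the absolutely continuous part of $Q_x^m$.

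Some of our ingredients are old. Subtracting a fixed measure from the kernel is Doeblin's device, and our proof of Theorem 3 is the usual one. Studying the limiting variation distance as a function of the starting point is familiar from zero-two laws (Ornstein and Sucheston, 1970; Derriennic, 1976). The recursion in Proposition 1, a contraction plus an error term, has the form of a weak Poincaré inequality (Röckner and Wang, 2001). The step we have not seen elsewhere is to subtract $\epsilon\phi$ without requiring it to be a minorant, and then to differentiate the integrated inequality at $\epsilon=0$.
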